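\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Res}{Res}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vx}{\vec{x}}
\newcommand{\ve}{\vec{e}}
\newcommand{\vr}{\vec{r}}
\newcommand{\col}[2]{\bigl(\begin{smallmatrix}#1\\ #2\end{smallmatrix}\bigr)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of the summation theorem]
{A short proof of the summation theorem for a control problem with delay}
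\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barkhayev and Lyubarskii found a summation method which recovers the initial
state and the optimal null control of the equation
$\dot x(t)=x(t-1)+\int_{-1}^0x(t+\tau)\phi(\tau)d\tau+u(t)$,
$\phi\in L^2(-1,0)$, from the eigenfunction expansion of the state. We derive
their theorem from one residue formula and the Plancherel theorem. As in their
work, the characteristic roots are assumed to be simple and the control time to
exceed $1$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\phi\in L^2(-1,0)$ and $T>1$. This note concerns the equation
\begin{equation}\label{eq:main}
\dot x(t)=x(t-1)+\int_{-1}^0x(t+\tau)\phi(\tau)\,d\tau+u(t),\quad t>0,
\end{equation}
whose state at time $t$ is the vector $\vx(t)=\col{x(t)}{x(t+\cdot)}$ in the
Hilbert space $\cM=\CC\times L^2(-1,0)$. For an initial state $\vx_0\in\cM$, let
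$U(\vx_0)$ be the set of controls $u\in L^2(0,T)$ for which $\vx(T)=0$. The
\emph{optimal control} is the solution of
\begin{equation}\label{eq:min}
\|u\|_{L^2(0,T)}\to\min,\quad u\in U(\vx_0).
\end{equation}

A natural way to find it is to expand $\vx_0$ in the eigenvectors of the
homogeneous problem and to control each term separately. This expansion may
diverge. Barkhayev and Lyubarskii \cite[Theorem 4.2]{BaL} proved that explicit
weights make it converge to $\vx_0$ in $\cM$, and deduced that the same weights
recover the optimal control in $L^2(0,T)$ \cite[Theorem 4.7]{BaL}. The journal
version \cite{BBL} is joint with Belov; our numbering and comparisons refer to
\cite{BaL}.

The proof in \cite{BaL} takes the completeness of the eigenvectors as known and
shows that the adjoints of the summation operators are uniformly bounded. Each
adjoint is split into four terms. These are estimated by means of two lemmas on
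oscillatory integrals, two-sided bounds for the characteristic function, duality
of Hardy spaces, and the Carleson embedding theorem.

We prove the convergence directly, with none of these tools. The weighted sum is
written as a single integral over the boundary of a half-disc, up to a bounded
number of small terms. On the arc a crude pointwise bound suffices. On the
diameter one finds the ordinary Fourier inversion integral of the initial
function, and an absolutely convergent integral whose limit vanishes by Cauchy's
theorem. Completeness comes out as a consequence.

We keep the assumption of \cite{BaL} that the characteristic roots are simple.
Two other assumptions made there are not needed: that all roots lie in the upper
half-plane $\CC_+$, and that the circles at which the series is truncated stay
away from the roots.

The weights, and the idea of summing by residues against them, come from Belov
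and Lyubarskii \cite[Section 4]{BeL} and from \cite{BaL}. The other ingredients
are classical. Expansions by residues of the Laplace transform, along contours
chosen to avoid the roots, are standard for delay equations \cite{BC,BM,VL}. The
splitting behind \eqref{eq:key} is the one which defines the Fourier--Carleman
transform of a mean periodic function \cite{Kahane}. Comparing a non-harmonic
expansion with the ordinary Fourier expansion is the method of equiconvergence,
see Sedletskii \cite{Sed82}; he also obtained summation bases for other classes
of exponential systems \cite{Sed00}. Our contribution is the observation that
these devices alone give the theorem of \cite{BaL}.

\section{The homogeneous problem}

Let $\nu$ be the measure $\delta_{-1}+\phi(\tau)d\tau$ on $[-1,0]$, so that
\eqref{eq:main} reads $\dot x(t)=\int x(t+\tau)d\nu(\tau)+u(t)$. The
characteristic function is
$$
D(z)=-iz+\int e^{iz\tau}d\nu(\tau).
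$$
We write $\Lambda$ for its zero set and \emph{assume throughout that all zeros
are simple}. Since
\begin{equation}\label{eq:lower}
|D(z)+iz|\le\|\nu\|,\quad \Im z\le0,
\end{equation}
the set $\Lambda_-=\Lambda\setminus\CC_+$ is finite. Put
$\ve_z=\col{1}{\exp(izt)}\in\cM$. The vectors $\ve_\lambda$,
$\lambda\in\Lambda$, are the eigenvectors of the homogeneous problem.

With $\vx=\col{\xi}{x}\in\cM$ we associate the entire functions
\begin{gather*}
X(z)=\int_{-1}^0e^{-izs}x(s)\,ds,\\
F_+(z)=\int\!\!\int_{-1}^\tau e^{iz(\tau-s)}x(s)\,ds\,d\nu(\tau),\qquad
F_-(z)=\int\!\!\int_\tau^0e^{iz(\tau-s)}x(s)\,ds\,d\nu(\tau).
\end{gather*}
The substitution $t=s-\tau$ gives
\begin{equation}\label{eq:f}
F_-(z)=\int_0^1e^{-izt}f(t)\,dt,\quad
f(t)=x(t-1)+\int_{-1}^{-t}x(t+\tau)\phi(\tau)\,d\tau,\quad f\in L^2(0,1).
\end{equation}
Clearly $F_++F_-=(D+iz)X$. Hence
\begin{equation}\label{eq:key}
G:=-\frac{\xi+F_-}{D}\qquad\text{satisfies}\qquad X+G=\frac{F_+-izX-\xi}{D}.
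\end{equation}
The first formula is suited to the lower half-plane and the second to the upper
one. (The function $G$ is the Fourier--Laplace transform of the uncontrolled
solution, but we do not use this.) Define bounded linear functionals on $\cM$ by
\begin{equation}\label{eq:c}
c_\lambda(\vx)=i\Res_\lambda G=\frac{\xi+F_-(\lambda)}{iD'(\lambda)},
\quad\lambda\in\Lambda.
\end{equation}

\begin{proposition}\label{p:bi}
$c_\lambda(\ve_\mu)=\delta_{\lambda,\mu}$ for $\lambda,\mu\in\Lambda$.
\end{proposition}

\begin{proof}
For $\vx=\ve_\mu$ we have $\xi=1$ and, since $D(\mu)=0$,
$$
F_-(z)=\int\frac{e^{iz\tau}-e^{i\mu\tau}}{i(\mu-z)}\,d\nu(\tau)
=\frac{D(z)}{i(\mu-z)}-1.
$$
Thus $iG(z)=1/(z-\mu)$.
\end{proof}

So $c_\lambda(\vx)=\langle\vx,\vx_\lambda\rangle$, where $\{\vx_\lambda\}$ is
biorthogonal to $\{\ve_\lambda\}$, and the series to be summed is
\begin{equation}\label{eq:series}
\vx\sim\sum_{\lambda\in\Lambda}c_\lambda(\vx)\,\ve_\lambda.
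\end{equation}
Theorem \ref{th:sum} will show that $\{\ve_\lambda\}$ is complete. The
biorthogonal system is therefore unique, and \eqref{eq:series} is the series
studied in \cite{BaL}.

\section{Structure of the optimal solution}

The two lemmas of this section are known in substance, see \cite{BM,BaL} and
\cite[Chapter 7]{HVL}. They are used only to pass from states to controls in
Theorem \ref{th:control}. We rely on the standard well-posedness of
\eqref{eq:main}, see e.g.\ \cite{BHS}: for $\vx_0\in\cM$ and $u\in L^2(0,T)$
there is a unique solution, absolutely continuous on $[0,T]$, and $\vx(T)$
depends linearly and continuously on $(\vx_0,u)$.

\begin{lemma}\label{l:V}
Problem \eqref{eq:min} has a unique solution $V\vx_0$, and the operator
$V:\cM\to L^2(0,T)$ is linear and bounded.
\end{lemma}

\begin{proof}
Given $\vx_0=\col{\xi}{x}$, continue $x$ to $[0,T]$ by
$x(t)=\xi\max\{1-t/(T-1),0\}$, and let $K\vx_0$ be the function $u$ for which
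\eqref{eq:main} then holds. The operator $K:\cM\to L^2(0,T)$ is linear and
bounded, and $U(\vx_0)=K\vx_0+U(0)$. As $U(0)$ is a closed subspace, $V\vx_0$ is
the orthogonal projection of $K\vx_0$ onto $U(0)^\perp$.
\end{proof}

\begin{lemma}\label{l:mom}
For each solution of \eqref{eq:main} and each $\mu\in\Lambda$,
$$
c_\mu(\vx(T))=e^{i\mu T}c_\mu(\vx_0)
+\frac1{iD'(\mu)}\int_0^Te^{i\mu t}u(T-t)\,dt.
$$
\end{lemma}

\begin{proof}
By \eqref{eq:c},
$$
q(t):=iD'(\mu)\,c_\mu(\vx(t))
=x(t)+\int\!\!\int_{t+\tau}^te^{i\mu(t+\tau-s)}x(s)\,ds\,d\nu(\tau).
$$
This function is absolutely continuous and, almost everywhere,
$$
\dot q=\dot x+i\mu(q-x)+x\int e^{i\mu\tau}d\nu(\tau)-\int x(t+\tau)\,d\nu(\tau)
=i\mu q+D(\mu)x+u=i\mu q+u.
$$
Solving for $q(T)$ gives the claim.
\end{proof}

\section{Summation method}

\subsection{Formulation of the result}

Take positive sequences $\{l_n\}$, $\{R_n\}$ with
\begin{equation}\label{eq:par}
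l_n/n\to0,\qquad n/R_n\to0,\qquad e^{-\pi l_n/2}R_n\to0.
\end{equation}
These are the conditions of \cite{BaL}, with $l_n/n\to0$ in place of the
stronger $l_n^2/n\to0$. Using the principal branch of the logarithm, put
$$
W_n(z)=\exp\Bigl(il_n\log\frac{n+z}{n-z}\Bigr),\quad
z\in\CC\setminus\bigl((-\infty,-n]\cup[n,\infty)\bigr).
$$
In $\CC_+$ we have $\log\frac{z-n}{z+n}=i\pi-\log\frac{n+z}{n-z}$, so $W_n$ is
the function $\exp\bigl(-\pi l_n-il_n\log\frac{z-n}{z+n}\bigr)$ of \cite{BaL}.
On the two slits we take the boundary values from $\CC_+$. From now on $n$ is
large; in particular $n>|\lambda|$ for all $\lambda\in\Lambda_-$.

\begin{theorem}\label{th:sum}
Let $\phi\in L^2(-1,0)$, let the zeros of $D$ be simple, and let \eqref{eq:par}
hold. Then, for every $\vx\in\cM$,
$$
S_n\vx:=\sum_{\lambda\in\Lambda,\ |\lambda|<R_n}
W_n(\lambda)\,c_\lambda(\vx)\,\ve_\lambda\ \longrightarrow\ \vx
\quad\text{in }\cM\text{ as }n\to\infty.
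$$
\end{theorem}

\subsection{Preliminary estimates}

The map $z\mapsto\frac{n+z}{n-z}$ sends $\CC_+$ to itself. For $|z|\ge R_n$ its
values tend to $-1$ uniformly, so for large $n$ and such $z\in\CC_+$ their
argument exceeds $3\pi/4$. For fixed $z$ its logarithm is $O(1/n)$. Since
$|W_n(z)|=\exp\bigl(-l_n\arg\frac{n+z}{n-z}\bigr)$, conditions \eqref{eq:par}
give
\begin{gather}
|W_n|\le1\ \text{ in }\CC_+,\qquad W_n(z)\to1\ \text{ for each }z\in\CC,
\label{eq:W1}\\
\omega_n:=\sup_{z\in\CC_+,\ |z|\ge R_n}|W_n(z)|\le e^{-3\pi l_n/4}
=o\bigl(R_n^{-3/2}\bigr).\label{eq:W2}
\end{gather}

We use the Riemann--Lebesgue lemma in the following form: if $g\in L^1(0,1)$,
then $\int_0^1e^{izt}g(t)dt\to0$ as $|z|\to\infty$, $\Im z\ge0$. (The integral is
at most $\|g\|_1$ in modulus, and it is $O(1/|z|)$ for step functions.) Thus
\begin{equation}\label{eq:Delta}
\Delta(z):=e^{iz}D(z)=1-ize^{iz}+\eps(z),\qquad
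\eps(z)=\int_0^1e^{izt}\phi(t-1)\,dt,
\end{equation}
where $\eps(z)\to0$ and $\eps'(z)\to0$ as $|z|\to\infty$, $\Im z\ge0$. Let
$C_\rho=\{\rho e^{i\theta}:0\le\theta\le\pi\}$.

\begin{lemma}\label{l:D}
Let $\rho\in\frac\pi2+2\pi\ZZ$ be large and positive. Then

{\rm(i)} $\Re\Delta\ge1/2$ on $C_\rho$;

{\rm(ii)} the disc $|z|<\rho$ contains $\rho/\pi+O(1)$ points of $\Lambda$.

\noindent Moreover,

{\rm(iii)} $\Im\lambda\to+\infty$ and $\Delta'(\lambda)\to-i$ as
$|\lambda|\to\infty$, $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
(i) Let $z=a+ib\in C_\rho$. If $b\ge2\log\rho$, then $|ze^{iz}|\le1/\rho$.
Otherwise $a=\pm\rho+o(1)$, so that $z/\rho=\pm1+o(1)$ and $e^{ia}=\pm i+o(1)$,
uniformly as $\rho\to\infty$. Then $-ize^{iz}=\rho e^{-b}(1+o(1))$ has positive
real part. In both cases \eqref{eq:Delta} gives $\Re\Delta(z)\ge1-o(1)$.

(ii) By (i), the increment of $\arg\Delta$ along $C_\rho$ is $O(1)$. On the lower
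semicircle $\Delta(z)=-ize^{iz}(1+o(1))$ by \eqref{eq:lower}, so the increment
there is $2\rho+O(1)$. Apply the argument principle.

(iii) Large $\lambda\in\Lambda$ lie in $\CC_+$, so $\lambda e^{i\lambda}\to-i$ by
\eqref{eq:Delta}. Hence $e^{i\lambda}\to0$ and
$\Delta'(\lambda)=(\lambda-i)e^{i\lambda}+\eps'(\lambda)\to-i$.
\end{proof}

Fix $\vx\in\cM$. We shall integrate the $\cM$-valued meromorphic function
\begin{equation}\label{eq:r}
\vr(z)=X(z)\begin{pmatrix}0\\ e^{izt}\end{pmatrix}+G(z)\,\ve_z .
\end{equation}
The first summand is entire, so
$i\Res_\lambda\vr=c_\lambda(\vx)\ve_\lambda$. Below, $A\prec B$ means
$A\le CB$ with $C$ depending only on $\phi$ and $\vx$.

\begin{lemma}\label{l:r}
The function $\Delta\vr$ is entire, and
$\|(\Delta\vr)(z)\|\prec|z|/\sqrt{\Im z}$ for $z\in\CC_+$, $|z|\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:key},
$$
(\Delta\vr)(z)=\begin{pmatrix}-e^{iz}\bigl(\xi+F_-(z)\bigr)\\[2pt]
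\bigl(F_+(z)-izX(z)-\xi\bigr)e^{iz(t+1)}\end{pmatrix}.
$$
The functions $X$, $F_+$ and $e^{iz}F_-$ involve only exponentials $e^{iaz}$ with
$a\ge0$, and so are bounded in $\CC_+$. The norm of $e^{iz(t+1)}$ in $L^2(-1,0)$
is at most $(2\Im z)^{-1/2}$, and $1\le|z|/\sqrt{\Im z}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sum}}

{\bf a.} \underline{Reduction.}
By Proposition \ref{p:bi} and \eqref{eq:W1}, the theorem holds for finite linear
combinations of eigenvectors, so we may subtract any such combination from $\vx$.
First subtract $\sum_{\lambda\in\Lambda_-}c_\lambda(\vx)\ve_\lambda$. Then take
some $\mu\in\Lambda\cap\CC_+$, which exists by Lemma \ref{l:D}(ii), and subtract
the multiple of $\ve_\mu$ that cancels the first coordinate. We may thus assume
that
\begin{equation}\label{eq:red}
\xi=0\quad\text{and}\quad G\text{ has no poles in }\Im z\le0 .
\end{equation}

\medskip

{\bf b.} \underline{The residue formula.}
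Let $\rho_n$ be the point of $\frac\pi2+2\pi\ZZ$ in $[R_n,R_n+2\pi)$. Apply the
residue theorem to $W_n\vr$ in the half-disc $\{z\in\CC_+:|z|<\rho_n\}$. The
points $\pm n$ may be bypassed along small semicircles, whose contribution
vanishes in the limit because $W_n$ is bounded. We get $S_n\vx=J_n+I_n-E_n$,
where
\begin{gather*}
J_n=\frac1{2\pi}\int_{-\rho_n}^{\rho_n}W_n(z)\vr(z)\,dz,\qquad
I_n=\frac1{2\pi}\int_{C_{\rho_n}}W_n(z)\vr(z)\,dz,\\
E_n=\sum_{R_n\le|\lambda|<\rho_n}W_n(\lambda)\,c_\lambda(\vx)\,\ve_\lambda .
\end{gather*}

\medskip

{\bf c.} \underline{Estimate of $I_n$ and $E_n$.}
By Lemmas \ref{l:D}(i) and \ref{l:r},
$$
\|I_n\|\prec\omega_n\int_0^\pi\frac{\rho_n}{\sqrt{\rho_n\sin\theta}}\,
\rho_n\,d\theta\prec\omega_nR_n^{3/2}.
$$
Lemma \ref{l:D}(ii), applied to $\rho_n$ and $\rho_n-2\pi$, shows that $E_n$ has
$O(1)$ terms. For each of them, by Lemmas \ref{l:D}(iii) and \ref{l:r},
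$$
\|c_\lambda(\vx)\ve_\lambda\|=\|(\Delta\vr)(\lambda)\|/|\Delta'(\lambda)|
\prec R_n .
$$
Hence $\|E_n\|\prec\omega_nR_n$. By \eqref{eq:W2}, both $I_n$ and $E_n$ tend to
zero.

\medskip

{\bf d.} \underline{The limit of $J_n$.}
On $\R$ the functions $m_n=W_n\chi_{[-\rho_n,\rho_n]}$ satisfy $|m_n|\le1$ and
tend to $1$ pointwise. By \eqref{eq:r},
$$
J_n=\begin{pmatrix}0\\ x_n\end{pmatrix}
+\frac1{2\pi}\int_\R m_n(z)G(z)\ve_z\,dz,
\qquad x_n(t)=\frac1{2\pi}\int_\R m_n(z)X(z)e^{izt}dz .
$$
The function $X$ is the Fourier transform of $x$, and $m_nX\to X$ in $L^2(\R)$ by
dominated convergence. By the Plancherel theorem $x_n\to x$ in $L^2(-1,0)$.

By \eqref{eq:red} and \eqref{eq:lower}, $G$ is holomorphic in the closed lower
half-plane and $|G(z)|\le2|F_-(z)|/|z|$ there for large $|z|$. By \eqref{eq:f},
$F_-\in L^2(\R)$ and $F_-(z)\to0$ as $|z|\to\infty$, $\Im z\le0$. Therefore
$G\in L^1(\R)$, and $G(z)=o(1/|z|)$ in that half-plane, where also
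$\|\ve_z\|\le\sqrt2$. Dominated convergence, followed by Cauchy's theorem in the
lower half-plane, gives
$$
\int_\R m_n(z)G(z)\ve_z\,dz\ \longrightarrow\ \int_\R G(z)\ve_z\,dz=0 .
$$
Thus $J_n\to\col{0}{x}=\vx$. \qed

\medskip

The result on the optimal control follows. Let $\cE_\Lambda(T)$ be the closed
span of $\{e^{i\lambda t}\}_{\lambda\in\Lambda}$ in $L^2(0,T)$.

\begin{theorem}\label{th:control}
Let the assumptions of Theorem \ref{th:sum} hold and let $T>1$. For each
$\lambda\in\Lambda$ there is a unique $v_\lambda\in\cE_\Lambda(T)$ with
\begin{equation}\label{eq:v}
\int_0^Te^{i\mu t}\,\overline{v_\lambda(t)}\,dt=\delta_{\lambda,\mu},
\quad\mu\in\Lambda,
\end{equation}
and the optimal control for the initial state $\ve_\lambda$ is
$$
u_\lambda(t)=\kappa_\lambda\,\overline{v_\lambda(T-t)},\qquad
\kappa_\lambda=-iD'(\lambda)e^{i\lambda T}.
$$
For every $\vx_0\in\cM$ the solution $u_0$ of \eqref{eq:min} is
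$$
u_0=\lim_{n\to\infty}\sum_{\lambda\in\Lambda,\ |\lambda|<R_n}
W_n(\lambda)\,c_\lambda(\vx_0)\,u_\lambda\quad\text{in }L^2(0,T).
$$
\end{theorem}

\begin{proof}
Applying the operator $V$ of Lemma \ref{l:V} to $S_n\vx_0\to\vx_0$ gives the last
formula with $u_\lambda=V\ve_\lambda$. Let us identify $u_\lambda$. By Theorem
\ref{th:sum}, $\vx(T)=0$ exactly when $c_\mu(\vx(T))=0$ for all $\mu$. So, by
Lemma \ref{l:mom}, a control $u(t)=\kappa_\lambda\overline{v(T-t)}$ belongs to
$U(\ve_\lambda)$ exactly when $v$ satisfies \eqref{eq:v}. Such $v$ exist by Lemma
\ref{l:V}, and they form a coset of $\cE_\Lambda(T)^\perp$. The element of least
norm in this coset is its only element in $\cE_\Lambda(T)$.
\end{proof}

\begin{remark}
In \cite[Theorem 4.7]{BaL} the formula for $u_\lambda$ is printed with $-1$ in
place of $\kappa_\lambda$. There too $u_\lambda$ stands for the optimal control
for $\ve_\lambda$ \cite[Theorem 3.1]{BaL}, and Lemma \ref{l:mom} shows that the
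normalization \eqref{eq:v} requires the factor $\kappa_\lambda$.
\end{remark}

\begin{remark}
Both theorems apply as stated to the model case $\phi=0$. Indeed, a multiple zero
of $D(z)=-iz+e^{-iz}$ would satisfy $iz=e^{-iz}=-1$, which is impossible. Here it
matters that $\Lambda_-$ may be non-empty: it contains the point $-is$, where
$s>0$ solves $s=e^{-s}$.
\end{remark}

\end{document}
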